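\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\at}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\UE}{\mathit{UE}}
\newcommand{\XUE}{\mathit{XUE}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\equivu}{\equiv_{u}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bSigma}{\mathbf{\Sigma}}

\title{The Limits of UE-Models: Characterizations and Complexity\\
of Uniform Equivalence for Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

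\begin{abstract}
Eiter, Fink, and Woltran gave two criteria for uniform equivalence of logic
programs, equality of UE-models and mutual UE-consequence, and proved both
correct if one of the two programs is finite. We determine how far this
hypothesis can be weakened, for propositional programs over a countable alphabet
and arbitrary, possibly infinite, sets of added facts. The consequence criterion
is correct for a program $P$, against all other programs, exactly if $P$ never
derives infinitely many new atoms from a set of facts. The model criterion admits
no description of this kind: the set of programs for which it is correct is
$\bPi^1_2$-complete under Borel reductions, already for Horn programs with
constraints $\la\naf a$. Recognizing when UE-models suffice is thus harder than
uniform equivalence itself, which is $\bPi^1_1$-complete, even among programs
with identical UE-models. We also show that no Borel satisfaction relation over a
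Polish space of interpretations captures uniform equivalence if all model sets
are both $F_\sigma$ and $G_\delta$. In particular, there is no Borel normal form.
On the positive side, we define models that capture uniform equivalence of all
programs and equal the UE-models of every program for which the model criterion
is correct. This answers a question of Eiter, Fink, and Woltran.

\medskip\noindent
{\bf Keywords:} answer set semantics, uniform equivalence, UE-models, infinite
programs, descriptive complexity.
\end{abstract}

\section{Introduction}

An answer set program is usually written once and then run on many inputs, each
given as a set of facts. One program may replace another in this role if the two
are \emph{uniformly equivalent}, that is, if no set of facts added to both
separates their answer sets \cite{Sagiv,EF}. Eiter, Fink, and Woltran \cite{EFW}
developed the model theory of this notion. Their basic objects are the
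\emph{UE-models} of a program, which are its total and its maximal non-total
SE-models.

Grounding over an infinite domain produces infinite programs, and these need not
have maximal non-total SE-models. The main characterizations in \cite{EFW}
therefore assume that one of the compared programs is finite. The other program
may be arbitrary, so the hypothesis is a condition on a single program. In this
paper we ask what the weakest such condition is.

\paragraph{Criteria for Equivalence.}
The \emph{model criterion} \cite[Theorem~3]{EFW} tests whether two programs have
the same UE-models. The \emph{consequence criterion} \cite[Theorem~5]{EFW} tests
whether the UE-models of each program satisfy the other. Both are necessary for
uniform equivalence. The following variant of \cite[Example~10]{EFW} shows that
neither is sufficient.

\begin{example}\label{ex:chain}
Over $\at=\{a_0,a_1,\dots\}$, let $P_1=\{a_i\la{}\mid i\ge0\}$ and
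$P_2=\{a_i\la a_{i+1};\ \la\naf a_i\mid i\ge0\}$. The non-total SE-models of
$P_2$ form an infinite ascending chain, so $(\at,\at)$ is the only UE-model of
either program. Yet $P_1$ has an answer set and $P_2$ has none.
\end{example}

On infinite programs the two criteria also differ from each other.

\begin{example}\label{ex:cycle}
The program $P_3=\{a_i\la a_j;\ \la\naf a_i\mid i,j\ge0\}$ has the UE-models
$(\emptyset,\at)$ and $(\at,\at)$. Any program with these UE-models yields the
single answer set $\at$ on every nonempty set of facts, and no answer set on the
empty set. So the model criterion is correct for $P_3$. The consequence criterion
is not: it accepts the pair $P_2,P_3$, which the fact $a_0$ separates.
\end{example}

\paragraph{Main Contributions.}
We consider propositional disjunctive programs over a countable alphabet. As in
\cite{EFW}, rules are finite, while programs and sets of facts may be infinite.
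\begin{itemize}
\item We find the exact range of the consequence criterion. It is correct for $P$
iff every answer set of every $P\cup F$ adds only finitely many atoms to the
facts $F$ (Theorem~\ref{thm:cons}). For any other $P$, the programs that pass the
test against $P$ contain a copy of the entire uniform equivalence relation
(Theorem~\ref{thm:dich}). Both results also hold for relativized uniform
equivalence.

\item Our main lower bound is that the range of the model criterion is
$\bPi^1_2$-complete under Borel reductions (Theorem~\ref{thm:main}). Hence no
Borel, analytic, coanalytic, or even $\bSigma^1_2$ condition can take the place
of finiteness and be both necessary and sufficient.

\item Uniform equivalence retains its full complexity among programs with
identical UE-models, where it is $\bPi^1_1$-complete (Theorem~\ref{thm:univ}). An
effective version holds for finite programs with function symbols
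(Theorem~\ref{thm:fo}).

\item We bound what other notions of model can achieve. If satisfaction is a
Borel relation over a Polish space of interpretations, then some model sets must
lie outside $F_\sigma\cap G_\delta$ (Theorem~\ref{thm:sem}). This excludes Borel
normal forms and Borel reductions to strong equivalence.

\item The conclusion of \cite{EFW} asks for a notion of model for arbitrary
programs that corresponds to UE-models where these capture uniform equivalence.
We give one (Theorem~\ref{thm:xue}). It coincides with UE-models on the entire
range of the model criterion.
\end{itemize}

\paragraph{Related Work.}
SE-models are due to Turner \cite{Turner}, following Lifschitz, Pearce, and
Valverde \cite{LPV}. UE-models and their relativization originate in
\cite{EF,Woltran}. For infinite programs, \cite[Theorem~4]{EFW} shows that no
selection of SE-models captures uniform equivalence.

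The closest later work is by Fink \cite{Fink}, who characterized uniform
equivalence of arbitrary theories by \emph{there-closed countermodels}. These are
the generator pairs of Section~\ref{sec:gen}. They differ from UE-models already
for finite programs. They form a $G_\delta$ set, so Theorem~\ref{thm:sem} shows
that Fink's characterization is optimal in the Borel hierarchy. Fink also proved
UE-models adequate in the setting of finite non-ground programs.
Example~\ref{ex:datalog} shows that this needs the added facts to be finite too.

Existence of a stable model is $\Sigma^1_1$-complete for finite programs with
function symbols \cite{MNR}; see \cite{CMR} for further index sets. Uniform
equivalence of function-free programs is undecidable \cite{EFTW}. Hardness at the
first projective level is therefore not surprising. What is new at that level is
that it persists when the UE-models agree.

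Several of our tools are classical. Lemma~\ref{lem:key} adapts the proof that
finitely generated algebras have maximal proper subalgebras.
Lemma~\ref{lem:code} uses the almost disjoint family of branches of the binary
tree. The category argument for Theorem~\ref{thm:sem} is of a standard kind; see
Hjorth \cite{Hjorth} for related limits on Borel sets as invariants.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:char} contains the
semantical results and Section~\ref{sec:compl} the lower bounds.
Section~\ref{sec:var} treats programs with variables, and
Section~\ref{sec:concl} lists open issues. Two proofs are given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Fix a countably infinite set $\at$ of atoms. A rule $r$ has the form
$H(r)\la B^+(r),\naf B^-(r)$, with finite sets of atoms and a disjunctive head. A
\emph{program} is any set of rules. It is \emph{normal} if all heads have at most
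one atom, and \emph{definite Horn} if all heads have exactly one atom and $\naf$
does not occur. The reduct of $P$ is
$P^Y=\{H(r)\la B^+(r)\mid r\in P,\ B^-(r)\cap Y=\emptyset\}$, and $\AS(P)$ is the
set of those $Y$ that are minimal models of $P^Y$ \cite{GL}. We write $\subset$
for proper inclusion, and $X\subseteq^*X'$ if $X\setminus X'$ is finite.

A pair $(X,Y)$ with $X\subseteq Y$ is an \emph{SE-model} of $P$ if $Y\models P$
and $X\models P^Y$. It is \emph{total} if $X=Y$. The set of SE-models is
$\SE(P)$, and $r$ is an \emph{SE-consequence} of $P$ if
$\SE(P)\subseteq\SE(\{r\})$. Since reducts shrink as $Y$ grows,
\begin{equation}\label{eq:up}
(X,Y)\in\SE(P)\ \text{ and }\ Y\subseteq Y'\models P
\quad\text{imply}\quad (X,Y')\in\SE(P).
\end{equation}

For $A\subseteq\at$, we write $P\equivu^AQ$ if $\AS(P\cup F)=\AS(Q\cup F)$ for all
sets of facts $F\subseteq A$. In all notation, $A$ is omitted if $A=\at$.

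\begin{definition}[\cite{EFW}]
A model $Y$ of $P$ is \emph{$A$-total} if no $X\subset Y$ with $X\cap A=Y\cap A$
satisfies $P^Y$. The set $\SE^A(P)$ contains, for each $A$-total $Y$, the total
pair $(Y,Y)$ and the non-total pairs $(X\cap A,Y)$ with $(X,Y)\in\SE(P)$ and
$X\subset Y$. The set $\UE^A(P)$ of \emph{$A$-UE-models} contains the total pairs
and, for each $Y$, the non-total pairs whose first component is maximal.
\end{definition}

We write $P\sim^AQ$ if $\UE^A(P)\subseteq\SE^A(Q)$ and
$\UE^A(Q)\subseteq\SE^A(P)$. This is the consequence criterion.

\begin{proposition}[{\cite[Theorems~10 and~11]{EFW}}]\label{prop:efw}
$P\equivu^AQ$ implies $\UE^A(P)=\UE^A(Q)$, which implies $P\sim^AQ$. The three
conditions are equivalent if $P$, $Q$, or $A$ is finite.
\end{proposition}

\begin{definition}
A program $P$ is \emph{UE-determined} relative to $A$ if $\UE^A(P)=\UE^A(Q)$
implies $P\equivu^AQ$ for every program $Q$.
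\end{definition}

For a definite Horn program $D$, let $\overline D=D\cup\{\la\naf a\mid a\in\at\}$.
We call $\overline D$ a \emph{saturated Horn program}. Its only model is $\at$,
and its SE-models are the pairs $(X,\at)$ with $X\models D$.

Sets of atoms and programs are subsets of countable sets, so both form compact
spaces homeomorphic to the Cantor space $2^\omega$. As rules are finite, the set
of triples $(P,X,Y)$ with $(X,Y)\in\SE(P)$ is closed. We use the following
standard facts \cite{Kechris}.
\begin{itemize}
\item Every $\bPi^1_1$ (coanalytic) subset of $2^\omega$ has the form
$\{p\mid\forall x\,(p,x)\in S\}$ with $S$ an $F_\sigma$ set. Every $\bPi^1_2$
subset has the form $\{p\mid\forall x\exists y\,(p,x,y)\notin S\}$ with $S$ an
$F_\sigma$ set. Here $x$ and $y$ range over $2^\omega$.
\item Coanalytic sets have the Baire property. A subset of $2^\omega$ that has
the Baire property and is invariant under finite changes is meager or comeager
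(the zero-one law).
\end{itemize}
Completeness for $\bPi^1_1$ and $\bPi^1_2$ refers to Borel reductions. A
$\bPi^1_n$-complete set is not $\bSigma^1_n$.

\section{Uniform Equivalence of Infinite Programs}\label{sec:char}

\subsection{Generators}\label{sec:gen}

We say that $F$ \emph{generates} $Y$ in $P$ if $Y\in\AS(P\cup F)$. Equivalently,
$F\subseteq Y\models P$ and there is no $(X,Y)\in\SE(P)$ with
$F\subseteq X\subset Y$. The generators of $Y$ are thus closed under supersets
within $Y$, and $Y$ is $A$-total iff $Y\cap A$ generates $Y$.

For $A$-total $Y$, a set $F\subseteq Y\cap A$ is non-generating iff
$F\subseteq X$ for a non-total $(X,Y)\in\SE^A(P)$. Hence \emph{the non-total
$A$-UE-models $(X,Y)$ are given by the maximal non-generating subsets $X$ of
$Y\cap A$}. We use this description throughout.

\begin{definition}
Let $Y$ be $A$-total for $P$ and let $F\subseteq Y\cap A$. Then $F$ is
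\emph{covered} if $F\subseteq X$ for some non-total $(X,Y)\in\UE^A(P)$. It is
\emph{anchored} if $X\cap A\subseteq^*F$ for some $(X,Y)\in\UE^A(P)$, total or
not.
\end{definition}

Both properties depend on $P$ only through $\UE^A(P)$.

\begin{lemma}\label{lem:key}
Let $Y$ be $A$-total for $P$, and let $F\subseteq Y\cap A$ be non-generating and
not covered. Then every $F'\subseteq Y\cap A$ with $F'\subseteq^*F$ is
non-generating.
\end{lemma}

\begin{proof}
Supersets of $F$ are not covered either. By induction, it suffices to show that
$F\cup\{a\}$ is non-generating for each $a\in Y\cap A$. Suppose it generates $Y$.
Then
\[
\{X\cap A\mid(X,Y)\in\SE(P),\ F\subseteq X\subset Y\}
=\{X\cap A\mid(X,Y)\in\SE(P),\ F\subseteq X,\ a\notin X\}.
\]
The left side is nonempty. The right side is compact and hence closed under
unions of nonempty chains. By Zorn's lemma the family has a maximal member. This
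is a maximal non-generating subset of $Y\cap A$ containing $F$, so $F$ is
covered, a contradiction.
\end{proof}

\begin{lemma}\label{lem:anch}
Let $Y$ be $A$-total for $P$, and let $F\subseteq Y\cap A$ be covered or
anchored. Then $F$ generates $Y$ iff $F$ is not covered.
\end{lemma}

\begin{proof}
Covered sets are non-generating. Let $F$ be not covered, and let
$X\cap A\subseteq^*F$ with $(X,Y)\in\UE^A(P)$. Adding at most one atom of
$Y\cap A$ to $X\cap A$ gives a generator $F'\subseteq^*F$. By
Lemma~\ref{lem:key}, $F$ generates $Y$.
\end{proof}

Counterexamples will be obtained by changing the generators of a single model.
Let $D$ be a definite Horn program over a set $W$ of atoms. We say that
$G\subseteq W$ \emph{spans} if the least model of $D\cup G$ is $W$. The next
lemma is proved in the Appendix.

\begin{lemma}\label{lem:graft}
Let $Y_0\models P$ and $W\subseteq Y_0$. For each definite Horn program $D$ over
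$W$ there is a program $P[D]$ with $\SE(P)\subseteq\SE(P[D])$ such that
\begin{enumerate}
\item[(i)] each $Y\ne Y_0$ has the same generators in $P[D]$ as in $P$;
\item[(ii)] $F$ generates $Y_0$ in $P[D]$ iff $F$ generates $Y_0$ in $P$ and
$F\cap W$ spans.
\end{enumerate}
The map $D\mapsto P[D]$ is Borel, and $P[D]$ is normal if $P$ is.
\end{lemma}

The \emph{chain} on $W=\{w_0,w_1,\dots\}$ is the program
$\{w_i\la w_{i+1}\mid i\ge0\}$. Its spanning sets are the infinite subsets of $W$.

\subsection{Introducing Extended UE-Models}

By Lemma~\ref{lem:anch}, UE-models decide which anchored sets are generators. It
remains to record the other generators.

\begin{definition}
The set $\XUE^A(P)$ of \emph{extended $A$-UE-models} of $P$ consists of
$\UE^A(P)$ and of all pairs $(F,Y)$ such that $F\subseteq A$ generates $Y$ and is
not anchored.
\end{definition}

\begin{theorem}\label{thm:xue}
Let $P$ and $Q$ be programs and $A\subseteq\at$. Then
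\begin{enumerate}
\item[(a)] $P\equivu^AQ$ iff $\XUE^A(P)=\XUE^A(Q)$;
\item[(b)] if $P$ is UE-determined relative to $A$, then $\XUE^A(P)=\UE^A(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The only-if direction holds because $\XUE^A(P)$ depends only on the
generators contained in $A$.

For the converse, call the pairs in $\XUE^A(P)\setminus\UE^A(P)$ new. If $(F,Y)$
is new, then $(Y\cap A)\setminus F$ is infinite, and adding one of its atoms to
$F$ gives another new pair. Moreover, $F$ contains no $X$ with
$(X,Y)\in\UE^A(P)$. So $\UE^A(P)$ consists of the total and the maximal non-total
pairs of $\XUE^A(P)$. Consequently, $P$ and $Q$ have the same $A$-UE-models and
the same new pairs. They agree on anchored sets by Lemma~\ref{lem:anch}, and on
the remaining sets because the new pairs coincide.

(b) Suppose $(F,Y_0)$ is new. Let $D$ be the chain on $W=(Y_0\cap A)\setminus F$,
and let $Q=P[D]$. Then $Y_0$ is $A$-total for $Q$. The subsets of $Y_0\cap A$
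that fail to generate $Y_0$ in $Q$ are those that fail in $P$, together with all
$F'\subseteq^*F$. No such $F'$ is maximal. Since $F$ is not anchored, no such
$F'$ contains a maximal non-generating set of $P$. Hence $\UE^A(Q)=\UE^A(P)$. But
$F$ generates $Y_0$ only in $P$, so $P$ is not UE-determined relative to $A$.
\end{proof}

In Example~\ref{ex:chain}, the new pairs of $P_1$ are all $(F,\at)$ with
$\at\setminus F$ infinite. For $P_2$, the set $F$ must be infinite as well.

\subsection{The Range of the Consequence Criterion}

\begin{definition}
A program $P$ is \emph{finitely productive} relative to $A$ if
$(Y\cap A)\setminus F$ is finite whenever $F\subseteq A$ and $Y\in\AS(P\cup F)$.
\end{definition}

This holds if only finitely many atoms of $A$ occur in heads of $P$, and so in
particular if $P$ or $A$ is finite. It also holds for programs such as
$\{a_i\la b_i;\ \la b_i,b_j\mid i\ne j\}$.

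\begin{lemma}\label{lem:fp}
If $P$ is finitely productive relative to $A$ and $Y$ is $A$-total, then every
non-generating $F\subseteq Y\cap A$ is covered.
\end{lemma}

\begin{proof}
Suppose $F$ is not covered. A non-generating set that is cofinite in $Y\cap A$
lies below a maximal one. Hence every cofinite superset of $F$ in $Y\cap A$
generates $Y$, and $(Y\cap A)\setminus F$ is infinite.

We choose distinct atoms $v_n\in(Y\cap A)\setminus F$ and finite sets $S_n$
inductively. Take a new atom $v_n$ outside $S_0\cup\dots\cup S_{n-1}$. The set
$(Y\cap A)\setminus\{v_0,\dots,v_n\}$ generates $Y$. By compactness it has a
finite subset $S_n$ such that $S_n\subseteq X$ implies $v_n\in X$ for all $X$
with $(X,Y)\in\SE(P)$.

The set $G=(Y\cap A)\setminus\{v_n\mid n\ge0\}$ contains every $S_n$. So if
$(X,Y)\in\SE(P)$ and $G\subseteq X$, then $Y\cap A\subseteq X$, and thus $X=Y$.
Therefore $G$ generates $Y$, which contradicts finite productivity.
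\end{proof}

Call a definite Horn program over $W$ \emph{invariant} if its family of spanning
sets is closed under finite changes. The chain is invariant.

\begin{lemma}\label{lem:inv}
Let $F_0\subseteq A$ generate $Y_0$ in $P$, and let $D,D'$ be invariant programs
over $W=(Y_0\cap A)\setminus F_0$. Then $P\sim^AP[D]$. Moreover,
$P[D]\equivu^AP[D']$ iff $D$ and $D'$ have the same spanning sets.
\end{lemma}

\begin{proof}
Since $W$ spans, $P$ and $P[D]$ have the same $A$-total models. From
$\SE(P)\subseteq\SE(P[D])$ we get $\SE^A(P)\subseteq\SE^A(P[D])$.

Let $X\subseteq Y_0\cap A$ be a maximal set that does not generate $Y_0$ in
$P[D]$. Then $X\cap W$ spans, as otherwise invariance would let us add an atom of
$W$. So $X$ is non-generating in $P$, and it is maximal there too. Hence
$\UE^A(P[D])\subseteq\UE^A(P)$, and $P\sim^AP[D]$.

The last claim follows from Lemma~\ref{lem:graft}, because for $G\subseteq W$ the
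set $F_0\cup G$ generates $Y_0$ in $P[D]$ iff $G$ spans.
\end{proof}

\begin{theorem}\label{thm:cons}
For a program $P$ and $A\subseteq\at$, the following are equivalent:
\begin{enumerate}
\item[(i)] $P\sim^AQ$ implies $P\equivu^AQ$, for every program $Q$;
\item[(ii)] $P$ is finitely productive relative to $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). Let $P\sim^AQ$. The programs have the same $A$-total
models. Fix such a model $Y$ and a set $F\subseteq Y\cap A$. If $F$ is
non-generating in $P$, then by Lemma~\ref{lem:fp} it lies below a non-total pair
in $\UE^A(P)\subseteq\SE^A(Q)$, so it is non-generating in $Q$. If $F$ generates
$Y$ in $P$, then it is cofinite in $Y\cap A$. Were it non-generating in $Q$, it
would lie below a non-total pair in $\UE^A(Q)\subseteq\SE^A(P)$, which is
impossible.

(i)$\Rightarrow$(ii). Suppose $F_0\subseteq A$ generates $Y_0$ and
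$W=(Y_0\cap A)\setminus F_0$ is infinite. Let $D$ be the chain on $W$. Then
$P\sim^AP[D]$ by Lemma~\ref{lem:inv}, but $F_0$ does not generate $Y_0$ in
$P[D]$.
\end{proof}

In particular, finitely productive programs are UE-determined. The converse fails
by Example~\ref{ex:cycle}.

\section{Descriptive Complexity}\label{sec:compl}

Table~\ref{tab} summarizes the complexity results. We begin with the upper bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Property & Complexity & Theorem\\
\hline
$P\equivu Q$ & $\bPi^1_1$-complete & \ref{thm:univ}\\
$P\equivu Q$, given that $\UE(P)=\UE(Q)$ & $\bPi^1_1$-complete & \ref{thm:univ}\\
the consequence criterion is correct for $P$ & in $\bPi^1_1$ & \ref{thm:cons}\\
the model criterion is correct for $P$ & $\bPi^1_2$-complete & \ref{thm:main}\\
\hline
\end{tabular}
\caption{Complexity for Programs over a Countable Alphabet.}\label{tab}
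\end{table}

\begin{lemma}\label{lem:upper}
The set of triples $(P,F,Y)$ such that $F$ does not generate $Y$ in $P$ is
$F_\sigma$. Uniform equivalence and finite productivity are $\bPi^1_1$, and the
set of UE-determined programs is $\bPi^1_2$.
\end{lemma}

\begin{proof}
The conditions $F\not\subseteq Y$ and $Y\not\models P$ are open. For each atom
$a$, the existence of $(X,Y)\in\SE(P)$ with $F\subseteq X$ and
$a\in Y\setminus X$ is a closed condition, being a projection of a compact set.
This gives the first claim, and the two $\bPi^1_1$ bounds follow.

Next, $(X,Y)\in\UE(P)$ iff $(X,Y)\in\SE(P)$ and $X\cup\{a\}$ generates $Y$ for
all $a\in Y\setminus X$. This relation is Borel, so $\UE(P)=\UE(Q)$ is
$\bPi^1_1$. Being UE-determined is thus a universally quantified implication
between $\bPi^1_1$ conditions.
\end{proof}

\subsection{Complexity of Uniform Equivalence}

A \emph{code} is a sequence $T=(T_n)_{n\ge0}$ of prefix-closed sets of binary
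strings. It denotes the $F_\sigma$ set $S(T)$ of all $x\in2^\omega$ that are
infinite branches of some $T_n$. The sections of an $F_\sigma$ set
$\bigcup_nC_n\subseteq2^\omega\times2^\omega$, with $C_n$ closed, have codes that
depend continuously on the first coordinate $p$. Indeed, put $s$ into $T_n$ if
$C_n$ contains a pair extending $(p{\restriction}|s|,s)$.

Enumerate an infinite set of atoms as $W=\{w_s\mid s\text{ a binary string}\}$,
and let $\hat x=\{w_s\mid s\text{ is a prefix of }x\}$. The program $D_T$ has the
rules
\begin{align}
w_s&\la w_t,w_u &&\text{for incomparable $t,u$ with }|t|,|u|>|s|,\label{r:1}\\
w_s&\la w_t &&\text{for }t\notin T_0\cup\dots\cup T_{|s|}\text{ with }|t|>|s|.
\label{r:2}
\end{align}

\begin{lemma}\label{lem:code}
A set $G\subseteq W$ spans under $D_T$ iff $G$ is infinite and there is no
$x\in S(T)$ with $G\subseteq^*\hat x$. Hence $D_T$ is invariant, and $D_T$ and
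$D_{T'}$ have the same spanning sets iff $S(T)=S(T')$.
\end{lemma}

\begin{proof}
Let $G\subseteq^*\hat x$, where $x$ is a branch of $T_m$. Choose $n\ge m$ such
that $G$ is contained in $K=\hat x\cup\{w_s\mid|s|<n\}$. A rule with head
$w_s\notin K$ has $|s|\ge n$. Those of its body atoms that lie in $K$ are
therefore indexed by prefixes of $x$, which are comparable and belong to $T_m$.
So its body is not contained in $K$. Thus $K\models D_T$, and $G$ does not span.
For finite $G$, use the same argument without $\hat x$.

Conversely, let $G$ satisfy the condition, and fix $s$. If two strings $t$ with
$w_t\in G$ and $|t|>|s|$ are incomparable, then \eqref{r:1} derives $w_s$.
Otherwise these strings are prefixes of a single $x$, and $x\notin S(T)$. A long
enough one lies outside $T_0\cup\dots\cup T_{|s|}$, so \eqref{r:2} derives $w_s$.

For the last claim, note that $\hat x$ spans iff $x\notin S(T)$.
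\end{proof}

Let $\mathcal U$ be the class of saturated Horn programs that have at most two
body atoms per rule and whose only UE-model is $(\at,\at)$.

\begin{theorem}\label{thm:univ}
There is a continuous map $R\mapsto R^\circ$ from all programs into $\mathcal U$
such that $R_1\equivu R_2$ iff $R_1^\circ\equivu R_2^\circ$. Uniform equivalence
is $\bPi^1_1$-complete, and hardness holds for programs in $\mathcal U$.
\end{theorem}

\begin{proof}
Take $W=\at$. The generators of $\at$ in $\overline{D_T}$ are the spanning sets.
By invariance there is no maximal non-spanning set, so
$\overline{D_T}\in\mathcal U$. By Lemma~\ref{lem:code},
\begin{equation}\label{eq:code}
\overline{D_T}\equivu\overline{D_{T'}}\quad\text{iff}\quad S(T)=S(T').
\end{equation}
Identify pairs $(F,Y)$ with points of $2^\omega$. By Lemma~\ref{lem:upper}, the
set of pairs such that $F$ does not generate $Y$ in $R$ has a code $T(R)$ that is
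continuous in $R$. Put $R^\circ=\overline{D_{T(R)}}$.

For hardness, let $T^{\rm all}$ be the code all of whose trees are full. Every
$\bPi^1_1$ set has the form $\{p\mid S(T^p)=2^\omega\}$ with $T^p$ continuous in
$p$. By \eqref{eq:code}, this condition is equivalent to
$\overline{D_{T^p}}\equivu\overline{D_{T^{\rm all}}}$.
\end{proof}

The same coding turns Theorem~\ref{thm:cons} into a dichotomy.

\begin{theorem}\label{thm:dich}
For each program $P$ and each $A\subseteq\at$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] Every $Q$ with $P\sim^AQ$ satisfies $P\equivu^AQ$.
\item[(b)] There is a Borel map $R\mapsto Q_R$ on all programs such that
$P\sim^AQ_R$, and $R\equivu R'$ iff $Q_R\equivu^AQ_{R'}$. If $P$ is normal, so
are the programs $Q_R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) excludes (a). If (a) fails, Theorem~\ref{thm:cons} gives
$F_0\subseteq A$ generating some $Y_0$ with $W=(Y_0\cap A)\setminus F_0$
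infinite. Put $Q_R=P[D_{T(R)}]$ and apply Lemmas~\ref{lem:inv}
and~\ref{lem:code}.
\end{proof}

\subsection{Complexity of Other Notions of Model}

A \emph{Borel semantics} consists of a Polish space $M$ of interpretations and a
Borel satisfaction relation between interpretations and programs. It assigns to
each program $P$ a set $\Mod(P)\subseteq M$. The interpretations may, for
example, be tuples or sequences of sets over any countable alphabet. Classical
models and SE-models are Borel semantics with closed model sets.

\begin{theorem}\label{thm:sem}
Suppose that a Borel semantics satisfies $\Mod(P)=\Mod(Q)$ iff $P\equivu Q$, for
all $P,Q\in\mathcal U$. Then there is a $P\in\mathcal U$ such that $\Mod(P)$ is
not both $F_\sigma$ and $G_\delta$.
\end{theorem}

\begin{proof}
For $z\in2^\omega$, let $T^z_n$ consist of the prefixes of the $n$-th finite
variant of $z$, under a fixed enumeration of the finite sets of bits to flip. Put
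$M_z=\Mod(\overline{D_{T^z}})$. The relation $m\in M_z$ is Borel. By
\eqref{eq:code}, $M_z=M_{z'}$ iff $z$ and $z'$ differ in finitely many bits.

Fix a countable base of $M$. Call a basic set $U$ \emph{settled} if $M_z\cap U$
is the same for comeager many $z$. Let $C$ be the complement of the union of all
settled sets. Then $C$ is closed, and $M_z\setminus C$ is constant on a comeager
set. Each value of $M_z$ is taken only countably often, so $C\ne\emptyset$.

Suppose every $M_z$ is both $F_\sigma$ and $G_\delta$. Then $C\cap M_z$ and
$C\setminus M_z$ are disjoint $G_\delta$ sets, so by Baire's theorem they are not
both dense in $C$. Hence for each $z$ there is a basic $U$ meeting $C$ with
\[
U\cap C\subseteq M_z\qquad\text{or}\qquad U\cap C\cap M_z=\emptyset .
\]
For fixed $U$ and a fixed alternative, the set of such $z$ is coanalytic and
invariant under finite changes. Countably many of these sets cover $2^\omega$, so
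by the zero-one law one of them is comeager. For its $U$, both $M_z\cap U\cap C$
and $(M_z\cap U)\setminus C$ are constant on a comeager set. So $U$ is settled,
although it meets $C$. This is a contradiction.
\end{proof}

The bound is sharp. By Lemma~\ref{lem:upper}, the generator pairs give a Borel
semantics with $G_\delta$ model sets, and their complements give one with
$F_\sigma$ model sets.

\begin{corollary}
There is no Borel map $f$ from programs to programs such that $P\equivu Q$ iff
$f(P)=f(Q)$. Nor is there one such that $P\equivu Q$ iff $\SE(f(P))=\SE(f(Q))$.
\end{corollary}

\begin{proof}
The sets $\{f(P)\}$ and $\SE(f(P))$ would give Borel semantics with closed model
sets.
\end{proof}

\subsection{The Range of the Model Criterion}

We now turn to the main lower bound. It is convenient to specify programs by
closed families of sets. For a closed family $\K$ of subsets of $\at$, let $P_\K$
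be the saturated Horn program whose definite rules are all $a\la S$ such that
every $K\in\K$ with $S\subseteq K$ contains $a$.

\begin{lemma}\label{lem:fam}
A set $F$ fails to generate $\at$ in $P_\K$ iff $F\subseteq K$ for some
$K\in\K\setminus\{\at\}$. Hence the non-total UE-models of $P_\K$ are given by
the maximal members of $\K\setminus\{\at\}$.
\end{lemma}

\begin{proof}
All members of $\K$ satisfy the definite rules, which gives one direction. If
there is no such $K$, then for each $a$, no member of the compact set
$\{K\in\K\mid a\notin K\}$ contains $F$. The same then holds for a finite
$S\subseteq F$, so $a\la S$ is a rule of $P_\K$.
\end{proof}

\begin{theorem}\label{thm:main}
The set of UE-determined programs is $\bPi^1_2$-complete. Hardness holds for
saturated Horn programs.
\end{theorem}

The idea is as follows. For each $x\in2^\omega$, the program has an ascending
chain of SE-models that contains no UE-model. A witness $y$ for $x$ yields a
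limit of UE-models that is not covered. This limit is an SE-model of every
program with the same UE-models, so Lemma~\ref{lem:key} forces the chain to be
non-generating in all of them. If $x$ has no witness, its chain can be deleted.
All other sets are made covered or anchored.

\begin{proof}
Membership is part of Lemma~\ref{lem:upper}. For hardness, consider a set
\[
Z=\{p\mid\forall x\,\exists y\,\forall n\ (p,x,y)\notin B_n\},
\]
where $B_1\subseteq B_2\subseteq\cdots$ are closed. Given $p$, we construct a
closed family $\K$ such that $P_\K$ is UE-determined iff $p\in Z$.

\medskip\noindent\emph{Words.}
Identify $\at$ with $J\times\{0,1\}$, where $J=\{j_1,j_2,\dots\}$ is a set of
positions. A set of atoms that meets every pair $\{(j,0),(j,1)\}$ is a
\emph{word}. We regard it as a map $J\to\{0,1,*\}$, where $*$ means that both
atoms are present. Inclusion of words is then the positionwise order with $0$ and
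$1$ below $*$. Every other set lies below one of the sets
$E_j=\at\setminus\{(j,0),(j,1)\}$, and no word does.

Partition $J$ into infinite zones $I$, $L$, $V_1,V_2,\dots$, $N_1,N_2,\dots$, and
let $N=\bigcup_nN_n$. Index $I$ by binary strings, $L$ by $\omega$, and each
$V_k$ by $\omega\times\{0,1\}$. For $x,y\in2^\omega$ we use two patterns:
\begin{itemize}
\item $\chi_x$, on $I$, is $1$ at the prefixes of $x$ and $0$ elsewhere;
\item $\tilde y$, on a zone $V_k$, is $*$ at the positions $(i,y(i))$ and $0$
elsewhere.
\end{itemize}

\medskip\noindent\emph{Small words.}
For $k\ge1$, take the word that is $\chi_x$ on $I$, $*$ on all $V_i$ with $i<k$,
and $0$ elsewhere. Overwrite $j_1,\dots,j_k$ by $*$, and call the result
$b(x,k)$. These words form a strictly ascending chain with union $\at$.

A word is \emph{$x$-small} if it lies below some $b(x,k)$, and \emph{small} if it
is $x$-small for some $x$. The $x$-small words are closed under finite changes
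and finite unions. An $x$-small word agrees with $\chi_x$ at all but finitely
many positions of $I$, so $x$ is unique. It is $0$ at all but finitely many
positions of $N$.

\medskip\noindent\emph{Regular words.}
A word is \emph{regular} if it has one of the following forms.
\begin{itemize}
\item Level $0$: it contains no $*$, and it is $1$ at position $0$ of $L$.
\item Level $k$, where $1\le k<\omega$, with parameter $y$: it is $*$ on all
$V_i$ with $i<k$, it is $\tilde y$ on $V_k$, it contains no other $*$, and its
first $1$ in $L$ is at position $k$.
\item Level $\omega$: it is $*$ on all $V_i$, it contains no other $*$, and it is
$0$ on $L$.
\end{itemize}
The regular words form a closed set.

For $n\ge1$, let $C_n$ contain those regular words $v$ for which there is an $x$
such that $v\subseteq b(x,n)$ and
\[
v\text{ has level }0,\quad\text{or}\quad
v\text{ has a parameter }y\text{ with }(p,x,y)\in B_n .
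\]
Such words have level less than $n$, and $C_n$ is compact. For $v\in C_n$, the
\emph{cap} $v^{[n]}$ results from $v$ by writing $*$ on all of $N_n$.

Entries in $L$ determine the level of a regular word, and distinct patterns
$\tilde y$ are incomparable. So for regular $u$ and $v$,
\begin{equation}\label{eq:reg}
u\subseteq v\text{ implies }u=v,\quad\text{and}\quad
u\subseteq v^{[n]}\text{ implies that $u$ and $v$ agree outside }N_n .
\end{equation}

\medskip\noindent\emph{The family.}
Let $\K$ consist of $\at$, all $E_j$, all regular words, all caps, and all
$b(x,k)$. For fixed $n$ the caps $v^{[n]}$ form a compact set, and so do the
$b(x,k)$ for fixed $k$. As $k$ grows, $E_{j_k}$ and $b(x,k)$ tend to $\at$,
uniformly in $x$. A limit of caps $v^{[n]}$ with $n\to\infty$ is a limit of the
words $v$, and so is regular. Hence $\K$ is closed.

The same argument shows that the relation $K\in\K$ is closed in $(p,K)$. Thus
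each definite rule belongs to $P_\K$ for an open set of $p$, and
$p\mapsto P_\K$ is Borel.

The maximal members of $\K\setminus\{\at\}$ are
\begin{equation}\label{eq:max}
\text{the sets $E_j$, the caps, and the non-small regular words below no cap.}
\end{equation}
Indeed, the only member of $\K$ properly above $E_j$ is $\at$. A word in
$\K\setminus\{\at\}$ above $v^{[n]}$ has infinitely many $*$ in $N_n$, so it is a
cap with the same $n$, and it equals $v^{[n]}$ by \eqref{eq:reg}. Small words are
not maximal. For the other regular words, the claim follows from \eqref{eq:reg}.

\medskip\noindent\emph{Every non-small word $w$ is anchored.}
Let $w^0$ and $w^1$ result from $w$ by replacing every $*$ by $0$ and by $1$,
respectively. Suppose $w^0$ is $x$-small and $w^1$ is $x'$-small. Every $1$ of
$w^0$ is a $1$ of $w^1$, so almost all prefixes of $x$ are prefixes of $x'$. Then
$x=x'$, and $w=w^0\cup w^1$ is small, a contradiction.

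So $w$ contains a non-small word without $*$. Setting position $0$ of $L$ to $1$
gives a non-small regular word $u\subseteq^*w$ of level $0$. If $u$ lies below no
cap, it is listed in \eqref{eq:max} and we are done.

Otherwise $u\subseteq v^{[n]}$ with $v\in C_n$. By \eqref{eq:reg}, $u$ agrees
with the small word $v$ outside $N_n$, so $u$ has infinitely many entries $1$ in
$N_n$. Obtain $u'$ from $u$ by writing $1$ at one position of
$N\setminus(N_n\cup\{j_1,\dots,j_n\})$. Every cap with index $n$ is $0$ at that
position. Every other cap has only finitely many nonzero entries in $N_n$. Thus
$u'$ is listed in \eqref{eq:max}, and $u'\subseteq^*w$.

\medskip\noindent\emph{Case $p\in Z$.}
Let $Q$ be any program with $\UE(Q)=\UE(P_\K)$. Then $\at$ is the only model of
$Q$. Sets that are not words are covered, and non-small words are anchored. By
Lemma~\ref{lem:anch}, $Q$ and $P_\K$ agree on which of these sets generate $\at$.
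Small words are non-generating in $P_\K$. So it remains to show that no $b(x,k)$
generates $\at$ in $Q$.

Choose $y$ with $(p,x,y)\notin B_n$ for all $n$. Let $w$ be the regular word of
level $k$ with parameter $y$ that is $\chi_x$ on $I$, has a single $1$ in $L$,
and is $0$ on $N$ and on all $V_i$ with $i>k$. Then
\[
b(x,k)\subseteq^*w\subseteq^*b(x,k+1).
\]
The word $w$ is not covered. It is small, so by \eqref{eq:reg} it lies below no
non-small regular word. Suppose $w\subseteq v^{[n]}$ with $v\in C_n$. By
\eqref{eq:reg}, $v$ has parameter $y$ and is $\chi_x$ on $I$. Then $v\in C_n$
forces $(p,x,y)\in B_n$, contrary to the choice of $y$.

Let $w_m$ result from $w$ by writing $1$ on all $N_i$ with $i\ge m$. This word is
regular, not small, and below no cap. Hence
$(w_m,\at)\in\UE(P_\K)=\UE(Q)$. The words $w_m$ converge to $w$ and $\SE(Q)$ is
closed, so $(w,\at)\in\SE(Q)$. Thus $w$ is non-generating in $Q$ and not covered.
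By Lemma~\ref{lem:key}, $b(x,k)$ is non-generating in $Q$. We conclude that
$Q\equivu P_\K$.

\medskip\noindent\emph{Case $p\notin Z$.}
Choose $x_0$ such that every $y$ satisfies $(p,x_0,y)\in B_n$ for some $n$.
Define $\K'$ like $\K$, but include $b(x,k)$ only if $x$ and $x_0$ differ in
their first $k$ bits. This family is closed by the same argument as before.

No small word is maximal in $\K'\setminus\{\at\}$. For $x\ne x_0$, almost all
$b(x,k)$ are still present. An $x_0$-small member of $\K'$ is regular and belongs
to $C_n$ for large $n$, so it lies properly below a cap. Only small words were
deleted, so the maximal members are again those in \eqref{eq:max}. Hence
$\UE(P_{\K'})=\UE(P_\K)$.

Take $k$ so large that $b(x_0,k)$ has a $*$ in $I$. This word lies below no
regular word, no cap, and no $b(x,k')$ with $x\ne x_0$. So it generates $\at$ in
$P_{\K'}$, but not in $P_\K$. Therefore $P_\K$ is not UE-determined.
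\end{proof}

A simpler form of the construction shows that the dichotomy of
Theorem~\ref{thm:dich} also fails for the model criterion. The proof is in the
Appendix.

\begin{proposition}\label{prop:two}
There is a saturated Horn program $P$ such that the programs $Q$ with
$\UE(Q)=\UE(P)$ form exactly two uniform equivalence classes.
\end{proposition}

\section{Language Variations}\label{sec:var}

Infinite propositional programs arise as groundings of finite programs with
variables. We identify such a program with its grounding. The added facts are
still arbitrary sets of ground atoms.

\paragraph{Function Symbols.}
Here $\at$ is the Herbrand base of the common signature of the two programs.

\begin{theorem}\label{thm:fo}
Uniform equivalence of finite normal programs with a constant and a unary
function symbol is $\Pi^1_1$-complete under many-one reductions. Hardness holds
for pairs of programs that have the same, single UE-model.
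\end{theorem}

\begin{proof}
Groundings are decidable sets of rules, so the upper bound of
Lemma~\ref{lem:upper} is effective.

By the normal form for $\Pi^1_1$ sets of integers \cite{Rogers}, it is
$\Pi^1_1$-hard to decide whether $S(T)=2^\omega$ for a primitive recursive code
$T$. Number the atoms $w_s$ in length-lexicographic order. Let $f$ be the
primitive recursive characteristic function of the triples $(i,j,k)$ such that
$w_i\la w_j,w_k$ belongs to $D_T$, where $j=k$ represents a rule \eqref{r:2}.
Define $g$ likewise for $D_{T^{\rm all}}$.

Let $E$ contain the usual definite Horn clauses over $0$ and $s$ for the graphs
of $f$, $g$, and all functions in their primitive recursive definitions. For each
of these graph predicates $h$, add
$\la h(\bar x,y),h(\bar x,z),\mathit{lt}(y,z)$. Add also
\[
\mathit{lt}(x,s(x));\qquad
\mathit{lt}(x,z)\la\mathit{lt}(x,y),\mathit{lt}(y,z);\qquad
\la\mathit{lt}(x,x).
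\]
In a Herbrand model of $E$, the relation $\mathit{lt}$ is a strict order
extending $<$, and so equals $<$. Each $h$ is then a functional relation
extending a total function. Hence $E$ has exactly one Herbrand model $Y_E$ over
its predicates, and it is the least model of the definite clauses.

Let $P=E\cup\{\la\naf q(x);\ q(x)\la q(y),q(z),f(x,y,z,s(0))\}$, and let $Q$ be
the same program with $g$ in place of $f$ in the last rule. The SE-models of $P$
and $Q$ are those of $\overline{D_T}$ and $\overline{D_{T^{\rm all}}}$, written
with atoms $q(i)$ and with $Y_E$ added to both components. So $P$ and $Q$ share a
single UE-model, and by \eqref{eq:code} they are uniformly equivalent iff
$S(T)=2^\omega$.
\end{proof}

\paragraph{DATALOG Programs.}
Over infinitely many constants $c_0,c_1,\dots$, the model criterion fails even
for safe programs without function symbols.

\begin{example}\label{ex:datalog}
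Let $E$ consist of the constraints
\[
\la e(x,x);\quad\la e(x,y),e(y,z),\naf e(x,z);\quad
\la e(x,y),\naf a(x);\quad\la e(x,y),\naf a(y).
\]
Put $P=E\cup\{a(x)\la e(x,y)\}$ and $Q=E\cup\{a(x)\la e(x,y),a(y)\}$. The models
$Y$ of both programs are the strict partial orders $e$ with $a$ true on their
field.

In both programs, deleting from $Y$ one $e$-atom, or one atom $a(c)$ where $c$
has no successor, gives a UE-model. Consider an SE-model $(X,Y)$ that omits none
of these atoms. For $P$ it is total. For $Q$, if $X$ omits $a(c)\in Y$, then it
omits $a(d)$ for a successor $d$ of $c$. Making $a$ true at $c$ and its
predecessors gives a larger non-total SE-model. Hence $\UE(P)=\UE(Q)$.

For $F=\{e(c_i,c_j)\mid i<j\}$, however, $P\cup F$ has an answer set and
$Q\cup F$ has none.
\end{example}

\section{Conclusion and Further Work}\label{sec:concl}

The two criteria of Eiter, Fink, and Woltran agree on finite programs but have
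very different limits over a countable alphabet. For the consequence criterion,
finiteness can be weakened to finite productivity and no further. For the model
criterion, the optimal hypothesis is $\bPi^1_2$-complete, and so is more complex
than the equivalence it is meant to decide. Extended UE-models remove the need
for a hypothesis and change nothing where the model criterion is already correct.

Some issues remain open. Membership in $\XUE(P)$ is coanalytic by its definition,
and we do not know whether a Borel semantics can have both properties of
Theorem~\ref{thm:xue}. The programs in Theorem~\ref{thm:main} have bodies of
unbounded size, so the proof does not apply to groundings of finite programs.
Finally, our arguments use infinite sets of facts. The exact ranges of the two
criteria under finite sets of facts are a separate question.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:graft}}

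Let $Q=P[D]$ consist of the following rules:
\begin{enumerate}
\item[(a)] for each $r\in P$, the constraint
$\la B^+(r),\naf(B^-(r)\cup H(r))$;
\item[(b)] for each $r\in P$, all rules obtained by adding one body literal,
either $\naf y$ with $y\in Y_0$ or $z$ with $z\in\at\setminus Y_0$;
\item[(c)] all SE-consequences of $P$ of the form $y\la S,\naf U$, where
$y\in Y_0$, $S\subseteq Y_0$, $U\cap Y_0=\emptyset$, and either $y\notin W$ or
$D\cup(S\cap W)\models y$.
\end{enumerate}
These rules are normal if $P$ is. Each rule belongs to $Q$ for an open set of
programs $D$, so the map is Borel. All rules are SE-consequences of $P$, so
$\SE(P)\subseteq\SE(Q)$. By (a), $P$ and $Q$ have the same models. Hence every
generator in $Q$ is a generator in $P$.

For (i), let $(X,Y)\in\SE(Q)\setminus\SE(P)$. Then $X$ violates the reduct of
some $r\in P$, and the rules (b) for $r$ force $X\subseteq Y_0\subseteq Y$. If
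$Y\ne Y_0$, then by \eqref{eq:up} the pair $(Y_0,Y)$ is a non-total SE-model of
$P$ above $(X,Y)$. So the additional SE-models do not change the generators of
$Y$.

For (ii), let $F$ generate $Y_0$ in $P$. Suppose first that $F\cap W$ does not
span, and let $K\subset W$ be the least model of $D\cup(F\cap W)$. Put
$X=(Y_0\setminus W)\cup K$. The pair $(X,Y_0)$ is an SE-model of (a) and (b)
because $X\subseteq Y_0\models P$, and of (c) because $K\models D$. As
$F\subseteq X\subset Y_0$, the set $F$ does not generate $Y_0$ in $Q$.

Suppose now that $F\cap W$ spans, and let $y\in Y_0$. There is no
$(X,Y)\in\SE(P)$ with $F\subseteq X$, $y\notin X$, and $Y\subseteq Y_0$, since by
\eqref{eq:up} it would give a non-total SE-model $(X,Y_0)$ above $F$. By
compactness, there are finite sets $S\subseteq F$ and
$U\subseteq\at\setminus Y_0$ such that no $(X,Y)\in\SE(P)$ has $S\subseteq X$,
$y\notin X$, and $Y\cap U=\emptyset$. This covers total pairs too, so
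$y\la S,\naf U$ is an SE-consequence of $P$.

If $y\in W$, enlarge $S$ by a finite subset of $F\cap W$ from which $D$ derives
$y$. The rule is then in (c), and so $y$ belongs to every model of
$Q^{Y_0}\cup F$. Thus $F$ generates $Y_0$ in $Q$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

We use words, the sets $E_j$, and the notation $v^{[n]}$ from the proof of
Theorem~\ref{thm:main}, now with $J=N_1\cup N_2\cup\cdots$. Call a word
\emph{small} if it has finitely many nonzero entries. Let $v_1,v_2,\dots$ list
the small words without $*$. Let $\K$ consist of $\at$, all $E_j$, all words
without $*$, and the caps $v_n^{[n]}$. Let $\K'$ contain in addition the words
$b_k$ that are $*$ at $j_1,\dots,j_k$ and $0$ elsewhere.

Both families are closed. In both, the maximal members below $\at$ are the $E_j$,
the caps, and the words without $*$ that lie below no cap. So
$\UE(P_\K)=\UE(P_{\K'})$. If $b_k$ has a $*$ in two different zones, it generates
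$\at$ in $P_\K$ but not in $P_{\K'}$. Hence there are at least two classes.

Every non-small word is anchored. To see this, replace its entries $*$ by $1$ to
get a word $u$. If $u$ lies below no cap, it is maximal. If
$u\subseteq v_n^{[n]}$, then $u$ has infinitely many entries $1$ in $N_n$, and
flipping one entry outside $N_n$ gives a word below no cap.

By Lemma~\ref{lem:anch}, programs with these UE-models can therefore differ only
on small words that are not covered. Any two small words differ in finitely many
atoms. By Lemma~\ref{lem:key}, in each such program either all of these words
generate $\at$ or none does. So there are exactly two classes, and $P=P_\K$ is as
required. \qed

\end{document}
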